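# Sample Complexity for 1-bit Support Recovery in Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study recovery of the support of a $d$-sparse vector in $\mathbb R^D$ from 1-bit measurements when the sensing vectors are confined to a prescribed subspace, or equivalently when the signal is sparse in a prescribed dictionary. For every dictionary in which supports are identifiable, an adaptive algorithm finds the support from $O(d\log(D/d)\log^5(2d))$ noiseless measurements on average, regardless of dynamic range and coherence. This is optimal up to the last factor, whereas the bound available from earlier work is quadratic in $d$. Passive algorithms can require a number of measurements exponential in $d$.**

## I. Introduction

When only the signs of linear measurements are observed, the strong components of a sparse vector can hide the weak ones. Gupta, Nowak and Recht [1] showed that $O(d\log D)$ adaptive measurements nevertheless identify the support, at any dynamic range. They explain that a component cannot be subtracted from a sign, and so must be silenced beforehand by a zero in the sensing vector. The later passive scheme of Haupt and Baraniuk [2] also relies on sensing vectors that are mostly zero.

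This paper asks what happens when the zeros cannot be placed. Suppose the sparse vector $\alpha$ reaches the sensor through a fixed matrix $\Phi$, such as an antenna array or a low-pass filter, so that we can only probe $\Phi\alpha$. For example, we may be limited to the signs of $\sum_j\alpha_jp(t_j)$, where $t_1,\dots,t_D$ are given nodes and $p$ is a polynomial of degree less than $2d$. Such a sensing vector has fewer than $2d$ zeros, and the tree search of [1] is unavailable. Is independence of dynamic range still possible with about $d\log D$ measurements?

Two lines of work bear on this question. Adaptive 1-bit schemes for dictionary-sparse signals [3], [4] approximate $\Phi\alpha$ in norm. Reading off the support from such an approximation requires an accuracy, and hence a sample size, that depends on the dynamic range and on the conditioning of $\Phi$. Point location algorithms [5], [6] avoid both dependencies. The nearly optimal algorithm of Hopkins, Kane, Lovett and Mahajan [6] locates a point among $M$ hyperplanes in $\mathbb R^n$ with $\tilde O(n\log M)$ sign tests. Applied in $\mathbb R^{2d}$ to the hyperplanes spanned by columns of $\Phi$, it finds the support with $\tilde O(d^2\log D)$ measurements. To our knowledge, this is the best previous bound that holds for all dictionaries and amplitudes.

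We reduce this bound to nearly linear in $d$. As in [6], we alternate changes of coordinates with reweighting. The new ingredient is that the algorithm reweights using only a very short record of each round. Few sequences of coordinate systems are then possible, and most signs can be predicted instead of measured.

## II. Main Results

Let $\Phi$ be a known real matrix with columns $\phi_1,\dots,\phi_D$, where $D\ge 2d$. The unknown $\alpha\in\mathbb R^D$ has at most $d$ nonzero entries, and $\alpha_{\min}$ is their smallest magnitude. A measurement is

$$c(\mathbf x)=\operatorname{sgn}\langle\alpha,\mathbf x\rangle,\qquad \mathbf x\text{ in the row space of }\Phi, \tag{1}$$

with $\operatorname{sgn}0=1$. The choice $\Phi=I$ gives the noiseless form of the model in [1]. Our only assumption is that

$$\text{every }2d\text{ columns of }\Phi\text{ are linearly independent.} \tag{2}$$

This is the usual uniqueness condition. If it fails, two $d$-sparse vectors with different supports have the same image under $\Phi$.

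Section III shows that passive algorithms, which choose all sensing vectors in advance, are very costly.

**Theorem 1.** *Suppose $\Phi$ has $2d$ rows and satisfies (2). A passive algorithm that recovers the support of each $\alpha$ with probability at least $3/4$ needs*

$$m\ge\tfrac12\,(D/2d)^{d-1}$$

*measurements.*

Section IV proves our main result.

**Theorem 2.** *For every $\Phi$ satisfying (2), there is a randomized adaptive algorithm that recovers the support of every $\alpha$ without error, using on average at most*

$$C\,d\log(D/d)\,\log^5(2d) \tag{3}$$

*measurements.*

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. Since a measurement yields one bit, any error-free algorithm needs $\log_2\binom Dd\ge d\log_2(D/d)$ measurements on average for some $\alpha$. Thus no dictionary is harder than the identity by more than a factor $O(\log^5 (2d))$.

Independence of dynamic range survives the noise considered in [1].

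**Corollary 1.** *Suppose independent standard Gaussian noise is added before the sign in (1), and $\|\mathbf x\|_2\le1$ is required. Let $0<\delta\le1/2$, and let $m$ be (3) multiplied by $\log(1/\delta)$. If $\mathrm{SNR}=\alpha_{\min}^2$ exceeds a threshold depending only on $\Phi$, $d$ and $\delta$, then $O(m\log(m/\delta))$ measurements recover the support with probability at least $1-\delta$.*

The threshold must depend on $\Phi$, since (2) allows nearly identical columns. The method also applies to subspaces with no dictionary structure.

**Theorem 3.** *Let $V_1,\dots,V_N$ be subspaces of dimension at most $d$, any two of which meet only at $0$. For a nonzero $v$ in their union, the subspace containing $v$ can be found without error from $O((d+\log N)\log^5(2d))$ adaptive signs $\operatorname{sgn}\langle v,z\rangle$ on average.*

## III. Passive algorithms

A weak component stays hidden unless some sensing vector vanishes on all the strong ones.

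*Proof of Theorem 1:* Ignore zero sensing vectors. By (2), each remaining one has at most $2d-1$ zeros. Let $S_0$ be a uniformly random set of $d-1$ indices. The probability that some sensing vector vanishes on $S_0$ is at most

$$m\binom{2d-1}{d-1}\Big/\binom D{d-1}\le m\,(2d/D)^{d-1}.$$

Give the coordinates in $S_0$ independent Gaussian values. Then place a value $t>0$ at one of the two smallest indices outside $S_0$, chosen by a fair coin. If no sensing vector vanishes on $S_0$, then almost surely the measurements do not depend on the coin once $t$ is small enough. Letting $t\to0$ shows that the worst-case error probability is at least $\frac12\big(1-m(2d/D)^{d-1}\big)$. ∎

## IV. Adaptive algorithm

Multiplying $\Phi$ on the left by a generic matrix with $2d$ rows preserves (2) and only restricts the sensing vectors. We may therefore assume that $\Phi$ has $n=2d$ rows. Write $v=\Phi\alpha$, so that $\langle\alpha,\Phi^Tz\rangle=\langle v,z\rangle$, and let $V_S=\operatorname{span}\{\phi_j:j\in S\}$.

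A *query* $z\in\mathbb R^n$ returns $0$ if $|\langle v,z\rangle|\le\tau$, and returns the sign of $\langle v,z\rangle$ otherwise. For $\tau=0$, a query costs the two measurements $\pm\Phi^Tz$. With Corollary 1 in mind, we allow any fixed $\tau\in[0,c_\Phi\alpha_{\min}]$, where $c_\Phi>0$ is sufficiently small in terms of $\Phi$ and $d$.

The *candidates* are the $N=\binom Dd$ index sets of size $d$. Fix a candidate $S^*$ containing the support. The algorithm maintains a probability distribution $w$ on the candidates and works in rounds. Each round has three steps:

1. Choose coordinates in which every direction is far from a constant fraction of the candidate subspaces.
2. Estimate the direction of $v$ in these coordinates.
3. Shift weight toward the candidates near the estimate.

About $\log N$ rounds are needed. Estimating each direction from scratch would cost at least of order $d$ queries per round and give a quadratic bound. Subsections B and C reduce the average cost to a power of $\log(2d)$.

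### A. Changing Coordinates

We first project out the columns that belong to most candidates.

**Lemma 1.** *For every $w$ there is an index set $H$ with $|H|<2d$ and the following property. Let $\Pi$ be the orthogonal projection onto $E=V_H^\perp$. Put $W_S=\Pi V_S$ if $|S\cup H|\le2d$, and $W_S=E$ otherwise. Then every subspace $U\subseteq E$ satisfies*

$$\mathbb E_{S\sim w}\dim(W_S\cap U)\le\tfrac{113}{114}\dim U. \tag{4}$$

*Proof:* Let $p_j=w\{S:j\in S\}$, so that $\sum_jp_j=d$. We define sets $H\subseteq M$ below, and call $S$ *typical* if $|S\cap H|\ge|H|/2$.

Case I: At most $d$ indices have $p_j>0.9$. Take $M=\{j:p_j>0.9\}$ and $H=\{j:p_j>0.99\}$. Markov's inequality for $|H\setminus S|$ shows that the atypical sets have mass at most $0.02$.

Case II: Otherwise, take $H=M=\{j:p_j>1/2\}$, and fix a set $M_0$ of $d$ indices with $p_j>0.9$. The $p_j$ outside $M_0$ sum to less than $0.1d$, so $|H|<1.2d$. An atypical $S$ has $|M_0\setminus S|>0.4d$. By Markov's inequality, the atypical sets have mass at most $1/4$.

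In both cases the typical sets have mass at least $3/4$, and

$$w\{S\text{ typical},\ j\notin S\}\ge0.08\qquad\text{for all }j\notin M. \tag{5}$$

Moreover, any two typical sets satisfy $|S\cup S'\cup H|\le|H|+2(d-|H|/2)=2d$.

Let $\Delta$ be the expected codimension of $W_S\cap U$ in $U$. For any subspace $Y\subseteq U$, the expected codimension of $W_S\cap Y$ in $Y$ is at most $\Delta$. Choose a typical $S_1$ for which $Y=W_{S_1}\cap U$ has codimension at most $4\Delta/3$ in $U$.

Each $y\in Y$ has a unique expansion $\sum_{j\in S_1\setminus H}y_j\Pi\phi_j$. Regard the coefficients $y_j$ as linear functionals on $Y$. Let $J_1\subseteq S_1\setminus M$ index a basis for the span of those with $j\notin M$. Extend it by $J_2\subseteq(S_1\cap M)\setminus H$ to a basis of the dual of $Y$.

If $S$ is typical, the vectors $\Pi\phi_j$ with $j\in(S\cup S_1)\setminus H$ are independent by (2). Every $y\in W_S\cap Y$ then has $y_j=0$ for $j\notin S$. So $W_S\cap Y$ has codimension at least $|J_1\setminus S|$ in $Y$, and (5) gives $\Delta\ge0.08|J_1|$.

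If $J_2$ is nonempty, we are in Case I, and $|S\cup M|\le2d$ for every $S$. The subspace $Y'=\{y\in Y:y_j=0\text{ for }j\in J_1\}$ lies in $\Pi V_M$, and the functionals indexed by $J_2$ are independent on it. By the same reasoning, $W_S\cap Y'$ has codimension at least $|J_2\setminus S|$ in $Y'$, now for every $S$. Hence $\Delta\ge0.01|J_2|$.

Altogether, $\dim U\le\frac43\Delta+|J_1|+|J_2|\le114\Delta$. ∎

The next lemma converts (4) into a statement about angles. It is a one-sided version of Forster's transform [7] and of the scaling in Brascamp–Lieb theory [8], and the variational proof follows that literature. Put $\gamma=1/120$.

**Lemma 2.** *If (4) holds, there is a positive definite operator $A$ on $E$ such that the orthogonal projections $P_S$ onto $A^{1/2}W_S$ satisfy $\mathbb E_{S\sim w}\|P_Su\|^2\le1-\gamma$ for all unit $u\in E$.*

*Proof:* Write $\det(A|W)$ for the determinant of the quadratic form $A$ restricted to $W$, in an orthonormal basis. We minimize

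$$f(A)=\mathbb E_{S\sim w}\ln\det(A|W_S)-(1-\gamma)\ln\det A$$

over $0\prec A\preceq I$.

To see that the minimum is attained, consider a sequence with $\det A\to0$. Write the eigenvalues as $e^{-t_i}$ with $t_1\ge t_2\ge\dots\ge0$. Pass to a subsequence along which the orthonormal eigenbases converge, and let $U_i$ be the span of the first $i$ limiting vectors.

Let $I_S$ be the set of $i$ at which $\dim(W_S\cap U_i)$ increases. In the limiting basis, a basis matrix of $W_S$ has a nonzero minor on the rows $I_S$. The Cauchy–Binet formula therefore gives

$$\ln\det(A|W_S)\ge-\sum_{i\in I_S}t_i-c$$

far enough along the subsequence, with $c$ fixed. Summation by parts and (4) give $\mathbb E\sum_{i\in I_S}t_i\le\frac{113}{114}\sum_it_i$. Hence $f(A)\ge(\frac1{114}-\gamma)\sum_it_i-c\to\infty$. A minimizing sequence thus stays away from singular operators, and a minimizer $A$ exists.

For $0\le s<1$, the operator $A^{1/2}(I-suu^T)A^{1/2}$ is feasible. Comparing it with $A$ yields

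$$\mathbb E\ln(1-s\|P_Su\|^2)-(1-\gamma)\ln(1-s)\ge0.$$

Divide by $s$ and let $s\to0$. ∎

For each $w$, fix such $H$ and $A$. Define $T=A^{1/2}\Pi$ and $\ell_S(u)=\|u-P_Su\|^2$. Then

$$\mathbb E_{S\sim w}\,\ell_S(u)\ge\gamma\qquad\text{for all unit }u\in E. \tag{6}$$

Call a round *good* if its set $H$ contains the support of $\alpha$. In any other round, one of the following holds:

$$\ell_{S^*}\equiv0,\qquad\text{or}\qquad Tv\ne0\ \text{ and }\ \ell_{S^*}(Tv/\|Tv\|)=0. \tag{7}$$

The first holds when $|S^*\cup H|>2d$. Otherwise the vectors $T\phi_j$, $j\in S^*\setminus H$, are independent, and at least one has a nonzero coefficient in $Tv$. The second then holds, with $\|Tv\|\ge c(T,S^*)\,\alpha_{\min}$ for some $c(T,S^*)>0$.

### B. Reweighting from a Short Record

Describing a unit vector takes at least of order $n$ bits. Far fewer suffice to describe its distances to most of the candidates.

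**Lemma 3.** *For $0<\eta<1$ and $b\ge1$, there is a set $\mathcal N$ of unit vectors in $E$ with*

$$\ln|\mathcal N|\le C\eta^{-2}\big(b+\ln(n/\eta)\big)\ln n$$

*such that every unit $u\in E$ has some $u'\in\mathcal N$ satisfying*

$$w\{S:|\ell_S(u)-\ell_S(u')|>\eta\}\le e^{-b}. \tag{8}$$

The proof combines Dudley's sampling argument [9] with the compression of quantum states by matrix multiplicative weights [10].

*Proof:* Let $\mathcal N$ be a largest set of unit vectors in which no two distinct members satisfy (8). Since $|\ell_S(u)-\ell_S(u')|\le2\|u-u'\|$, we have $|\mathcal N|\le(1+4/\eta)^n$. Maximality gives the covering property.

Draw $\nu=\lceil2e^b\ln|\mathcal N|\rceil$ candidates independently from $w$. By a union bound, there is an outcome in which every two members of $\mathcal N$ have values of $\ell_S$ more than $\eta$ apart at some sampled $S$. Fix such a sample.

Encode $u\in\mathcal N$ as follows. Start with the operator $X=0$ on $E$, and write $\rho=e^X/\operatorname{tr}e^X$. While some $Q=\pm P_S$ from the sample has $u^TQu-\operatorname{tr}(\rho Q)>\eta/2$, note its sign and index and add $\eta Q/4$ to $X$.

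By the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, such a step increases $\ln\operatorname{tr}e^X$ by at most $\frac\eta4\operatorname{tr}(\rho Q)+\eta^2/16$. The nonnegative quantity $\ln\operatorname{tr}e^X-u^TXu$ therefore falls by at least $\eta^2/16$. It starts at no more than $\ln n$, so there are at most $16\eta^{-2}\ln n$ steps.

The code determines the final $\rho$, and hence each sampled $\ell_S(u)$ to within $\eta/2$. Distinct members of $\mathcal N$ must have distinct codes, so $\ln|\mathcal N|\le16\eta^{-2}\ln n\cdot\ln(2\nu+1)$. ∎

The true candidate may be among the exceptions in (8). If so, it lies in a set of very small mass, and a finer description can raise its weight greatly. We do not know which level of detail is needed, so we choose it at random.

Let $L=\lceil\log_2n\rceil$ and $\eta=\gamma/(4L+4)$. For each $w$ and each $0\le k<L$, fix a set $\mathcal N_k$ from Lemma 3 with $b=10\cdot2^k$. Fix also an $(\eta/2)$-net $\mathcal N_L$ of the unit sphere of $E$, of size at most $(1+4/\eta)^n$. For this net the exceptional set in (8) can be made empty. For all $k\le L$,

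$$\ln|\mathcal N_k|\le CL^3(2^k+L). \tag{9}$$

Given a unit vector $\hat u\in E$, the *update* is as follows. Choose approximations $u_k\in\mathcal N_k$ to $\hat u$ as in (8), with no exceptions for $k=L$, and set

$$\mathcal C_k=\{S:\ell_S(u_k)\le2\eta(L+1-k)\}.$$

Then draw a fresh $\kappa\in\{0,\dots,L\}$ with $\mathbb P(\kappa\ge k)=2^{-k}$. Multiply each $w(S)$ by

$$G(S)=1+\mathbf 1_{\mathcal C_0}(S)+\sum_{k=1}^{\kappa}e^{2^k}\,\mathbf 1_{\mathcal C_k\setminus\mathcal C_{k-1}}(S), \tag{10}$$

and normalize to obtain $w'$.

The new distribution is determined by $w$ and the *record* $(\kappa,u_0,\dots,u_\kappa)$. Assign to a record the mass $\pi=\big((L+1)\prod_{k\le\kappa}|\mathcal N_k|\big)^{-1}$. These masses sum to one over all tuples of this form.

**Lemma 4.** *For every $\hat u$, we have $\mathbb E\ln(1/\pi)=O(L^4)$ and $w'(S^*)\ge w(S^*)/2$. If $\ell_{S^*}(\hat u)\le\eta$, then*

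$$\mathbb E\ln\frac{w'(S^*)}{w(S^*)}\ge\frac\gamma8.$$

*Proof:* By (9), $\mathbb E\ln(1/\pi)=\ln(L+1)+\sum_k2^{-k}\ln|\mathcal N_k|=O(L^4)$.

The threshold defining $\mathcal C_0$ is $\gamma/2$, so (6) gives $w(\mathcal C_0)\le1-\gamma/2$. If $S\in\mathcal C_k\setminus\mathcal C_{k-1}$, then $\ell_S(u_{k-1})-\ell_S(u_k)>2\eta$. Such an $S$ is exceptional at level $k-1$ or $k$, so $w(\mathcal C_k\setminus\mathcal C_{k-1})\le2e^{-5\cdot2^k}$. The normalizing constant is therefore at most

$$2-\gamma/2+\sum_{k\ge1}2e^{-4\cdot2^k}\le2-\gamma/4\le2e^{-\gamma/8}.$$

Since $G\ge1$, the second claim follows.

If $\ell_{S^*}(\hat u)\le\eta$, then $S^*\in\mathcal C_L$. If also $S^*\in\mathcal C_0$, then $G(S^*)\ge2$. Otherwise $S^*\in\mathcal C_k\setminus\mathcal C_{k-1}$ for some $k$ that does not depend on $\kappa$, and $\mathbb E\ln G(S^*)\ge2^{-k}2^k=1$. In both cases $\mathbb E\ln G(S^*)\ge\ln2$. ∎

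### C. Predicting the Measurements

It remains to supply $\hat u$ cheaply. Put $\epsilon=\sqrt\eta/32$. Given $g_1,\dots,g_q\in\mathbb R^n$, say that $y\in\{-1,0,1\}^q$ *fits* a unit vector $u$ if at most $\epsilon q$ indices have both $|\langle g_i,u\rangle|>\epsilon$ and $y_i\ne\operatorname{sgn}\langle g_i,u\rangle$.

**Lemma 5.** *There are $q=O(nL)$ vectors $g_i$ such that any two unit vectors fitted by the same $y$ are within distance $\sqrt\eta$.*

*Proof:* Suppose $\|u-u'\|\ge32\epsilon$. The set $\{g:\langle g,u\rangle>\epsilon,\ \langle g,u'\rangle<-\epsilon\}$ has standard Gaussian measure at least $32\epsilon/(2\pi)-\epsilon\ge4\epsilon$.

Intersections of two halfspaces have VC dimension $O(n)$. For $q$ independent samples, the expected largest difference between empirical and true measure over this class is thus $O(\sqrt{n/q})$ [11, Sec. 8.3]. Hence some choice of $q=O(n/\epsilon^2)$ points places at least $3\epsilon q$ points in each of the sets above. A vector $y$ fitting both $u$ and $u'$ allows at most $2\epsilon q$ such points. ∎

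Fix these vectors. A round with map $T$ draws its queries from the list $z_i=T^Tg_i$, $i\le q$. We predict the answers with a weighted halving algorithm [12], in the spirit of Fredman's method for sorting under partial information [13].

A *trial* starts from the uniform $w$ and has $R=\lceil32\gamma^{-1}\ln N\rceil$ rounds. Since $N\ge2^d$, we have $R\ge d$. A *path* is any sequence of $R$ records, each formed from the nets of the distribution that the earlier records produce through (10). Its mass is the product of the masses of its records, so the path masses sum to one.

A path determines the maps $T$ of all $R$ rounds, and hence $Rq$ queries. There are finitely many paths. We may therefore choose $c_\Phi\le\epsilon\,c(T,S^*)$ for all the constants $c(T,S^*)$ that arise after (7).

A *hypothesis* is a path together with a pattern of answers to its $Rq$ queries that is produced by some $v'\in\mathbb R^n$ and $\tau'\ge0$. It has the mass of its path. The pattern is determined by the signs of the $2Rq$ linear forms $\langle v',z\rangle\pm\tau'$ in $n+1$ variables. By the standard bound on the number of faces of a hyperplane arrangement, each path has at most

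$$\Lambda=(4Rq+1)^{n+1}$$

patterns. The total mass of all hypotheses is at most $\Lambda$.

A hypothesis is *alive* if it agrees with all records and answers seen so far in the trial. The living hypotheses all have the same query list for the current round.

A round consists of *attempts*. In an attempt, let $y_i$ be the answer to $z_i$ that has the greatest living mass, for each $i$. Then query $r$ indices drawn independently and uniformly. If some answer differs from its prediction, the attempt *fails* and a new one begins. Otherwise choose a unit $\hat u\in E$ fitted by $y$, or any unit vector in $E$ if there is none, and perform the update.

Call the round *misled* if its final $y$ differs from the true answers at more than $\epsilon q$ indices.

**Lemma 6.** *If $r$ is a sufficiently large constant multiple of $L$, the rounds of a trial use $O(RL^5)$ queries on average, and the expected number of misled rounds is at most $\gamma R/100$. In a round that is neither good nor misled, $\ell_{S^*}(\hat u)\le\eta$.*

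*Proof:* The living mass never increases. A failed attempt at least halves it, because an answer other than the predicted one carries at most half of that mass.

Any completion of the current path, paired with the true answers, is alive. So every round ends, and the final living mass is at least the mass $\prod_t\pi_t$ of the path actually taken. The number $F$ of failed attempts therefore satisfies

$$F\le\log_2\Lambda+\sum_{t=1}^R\log_2(1/\pi_t). \tag{11}$$

Since $R\ge d$, we have $\log\Lambda=O(dL+d\log(R/d))=O(RL)$. By Lemma 4, the expected number of attempts, $R+\mathbb EF$, is at most $C_1RL^4$, with $C_1$ independent of $r$. This gives the query bound.

An attempt with more than $\epsilon q$ wrong predictions passes with conditional probability at most $e^{-\epsilon r}$. The expected number of misled rounds is thus at most $C_1RL^4e^{-\epsilon r}$. As $\epsilon$ is of order $L^{-1/2}$, this is at most $\gamma R/100$ when $r/L$ is a large enough constant.

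For the last claim, use (7). If $\ell_{S^*}\equiv0$, there is nothing to prove. Otherwise $\tau\le\epsilon\|Tv\|$, so the final $y$ fits $u=Tv/\|Tv\|$. Since $\ell_{S^*}(u)=0$, Lemma 5 gives $\ell_{S^*}(\hat u)\le\|\hat u-u\|^2\le\eta$. ∎

### D. The Complete Algorithm

The algorithm repeats the following steps independently until it produces an output.

1. Run a trial, and pick one of its $R$ rounds uniformly at random.
2. Extend that round's set $H$ to a set $B$ of $2d$ indices. By (2), the corresponding columns form a basis of $\mathbb R^n$.
3. Query the $2d$ vectors of the dual basis. If the set $S'\subseteq B$ of indices with nonzero answers has at most $d$ elements, output $S'$.

*Proof of Theorem 2:* Suppose $S'$ is output. Then $v$ is within $\tau\sum_{j\in B}\|\phi_j\|$ of $V_{S'}$. If $S'$ omitted an index of the support, this distance would be at least $\sigma\alpha_{\min}$, where $\sigma>0$ is the least singular value of any $2d$ columns. For small $c_\Phi$ this is impossible. So the support lies in $S'\subseteq B$, the coordinates of $v$ in the basis $B$ are the entries $\alpha_j$, and $S'$ is exactly the support.

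Conversely, an output is produced whenever the chosen round is good. It remains to count the good rounds.

Let $\xi$ be the expected number of rounds that are good or misled. A round's status is settled before its $\kappa$ is drawn. By Lemmas 4 and 6, every other round increases $\ln w(S^*)$ by at least $\gamma/8$ in conditional expectation, and no round decreases it by more than $1$. The total increase is at most $\ln N\le\gamma R/32$. Hence

$$\gamma R/32\ge\gamma R/8-2\xi,$$

so $\xi\ge3\gamma R/64$. After subtracting the misled rounds, the expected number of good rounds is at least $\gamma R/30$.

Each repetition therefore produces the support with probability at least $\gamma/30$. Its expected cost is $O(RL^5)+2d$ queries. Wald's identity and $\ln N=O(d\log(D/d))$ give (3). ∎

### E. Noise and General Subspaces

*Proof of Corollary 1:* Run $\lceil\log_2(3/\delta)\rceil$ copies of the algorithm, stopping each after twice the bound on its expected number of queries. This uses $O(m)$ queries and succeeds with probability at least $1-\delta/3$, for every admissible $\tau$.

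All possible queries lie in a finite set $\mathcal Z$ that depends only on $\Phi$ and $d$. Let $a=\max_{z\in\mathcal Z}\|\Phi^Tz\|$ and $I=\lceil3|\mathcal Z|/\delta\rceil$. Choose $\tau=2a\cdot10^i$, with $i$ uniform in $\{1,\dots,I\}$. This is admissible once $\alpha_{\min}\ge2a\cdot10^I/c_\Phi$. Each value $|\langle v,z\rangle|$ lies in $(\tau/10,\tau]$ for at most one $i$. So with probability at least $1-\delta/3$, none of them lies in that interval.

We answer a query by averaging repeated measurements, as in [1]. Use $\mathbf x=2\Phi^Tz/\tau$, which has norm at most one. If $|\langle v,z\rangle|>\tau$, the mean response has the correct sign and magnitude above $0.95$. If $|\langle v,z\rangle|\le\tau/10$, its magnitude is below $0.16$. Average $O(\log(m/\delta))$ repetitions and threshold at $\pm1/2$. By Hoeffding's inequality, all queries are answered correctly with probability at least $1-\delta/3$. ∎

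*Proof of Theorem 3:* Map the space generically to $\mathbb R^{2d}$, so that the map is injective on every $V_i+V_j$. Take the $N$ subspaces as candidates, with $E=\mathbb R^{2d}$, $\Pi=I$, $\tau=0$ and $R=\lceil32\gamma^{-1}(d+\ln N)\rceil$. Only Lemma 1 and the final check need replacing.

If all weights are at most $1/2$, put $W_i=V_i$. For independent $i,j\sim w$,

$$\dim(V_i\cap U)+\dim(V_j\cap U)\le\dim U+\mathbf 1_{i=j}\dim(V_i\cap U).$$

Taking expectations gives $\mathbb E\dim(W_i\cap U)\le\frac23\dim U$. If instead some candidate, the *leader*, has weight above $1/2$, give it $W_i=\{0\}$ and give all others $W_i=E$. In both cases (4) holds.

Call a round good if the true subspace is its leader. Then (7) holds in every other round. As the final check, if the chosen round has a leader, query a basis of its orthogonal complement and output the leader if all answers are zero. The remaining arguments are unchanged. ∎

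## V. Discussion

The freedom to place many zeros turns out to matter greatly for passive algorithms and very little for adaptive ones. With unrestricted sensing vectors, both kinds achieve $O(d\log D)$ measurements [1], [2]. When the sensing vectors lie in a space of the smallest possible dimension, $2d$, the passive cost becomes exponential in $d$ for $D\ge4d$, while the adaptive cost grows by at most a power of $\log(2d)$. The suggestion in [1] that adaptivity may be needed to overcome dynamic range therefore holds in a strong form in this setting.

Our results concern only the number of measurements. The algorithm keeps track of exponentially many hypotheses, and we make no claim of computational efficiency. The SNR threshold in Corollary 1 is independent of dynamic range, but our proof gives no useful estimate of it. It would be valuable to bound it by a polynomial in $d$ and $1/\sigma$ for dictionaries with unit columns. We also do not know whether the factor $\log^5(2d)$ can be removed, or whether some dictionary is harder than the identity by more than a constant factor.

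## References

[1] A. Gupta, R. Nowak, and B. Recht, "Sample complexity for 1-bit compressed sensing and sparse classification," in *Proc. IEEE ISIT*, 2010.

[2] J. Haupt and R. Baraniuk, "Robust support recovery using sparse compressive sensing matrices," in *Proc. CISS*, 2011.

[3] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "One-bit compressive sensing of dictionary-sparse signals," arXiv:1606.07531.

[4] H. Beheshti, S. Daei, and F. Haddadi, "Adaptive recovery of dictionary-sparse signals using binary measurements," arXiv:1805.07784.

[5] S. Meiser, "Point location in arrangements of hyperplanes," *Information and Computation*, vol. 106, 1993.

[6] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Point location and active learning: Learning halfspaces almost optimally," in *Proc. IEEE FOCS*, 2020.

[7] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

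[8] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[9] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, 1978.

[10] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online learning of quantum states," in *Proc. NeurIPS*, 2018.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] N. Littlestone and M. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, 1994.

[13] M. L. Fredman, "How good is the information theory bound in sorting?" *Theoret. Comput. Sci.*, vol. 1, 1976.
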